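# How Non-Convex Is a Chance Constraint under Concentration of Measure?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concentration of measure allows a chance constraint that is Lipschitz in the uncertainty to be replaced by an expectation constraint with a margin. The replacement is convex in the constraint function, so the chance constraint itself must be close to convex. We ask how close, and measure this by the least worst-case slack of a safe convex approximation. Suppose that constraints are 1-Lipschitz and that sets grow under enlargement at exponential rate $h$ until their probability reaches $b$. We prove that the least slack at tolerance $\epsilon<b$ is at most $(\kappa+\epsilon/b)/h$. The sharp constant $\kappa\approx0.4092$ comes from the iteration $v\mapsto v^2+1$. For standard Gaussian uncertainty in dimension at least two, the least slack is asymptotic to $\kappa/z$ as $\epsilon\to0$, where $z$ is the normal quantile. The expectation constraint needs at least $z$, and conditional value-at-risk needs about $1/z$. The optimal approximation is not explicit. In the Gaussian case, however, one clipped expectation attains the asymptotic slack $(\ln2)/z$, and it attains the optimal $1/(ez)$ when the constraint is convex in the uncertainty. Finally, the least slack stays bounded over all product powers of a density exactly when a Poincaré inequality holds.

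*Keywords:* Chance-Constrained Optimization, Concentration of Measure, Safe Convex Approximation, Value-at-Risk, Poincaré Inequality, Linear Quadratic Gaussian

## 1. INTRODUCTION

A chance-constrained program (CCP) minimizes a cost over the decisions that violate an uncertain constraint with probability at most $\epsilon$ (Prékopa (1995)). Such programs are common in control and finance, where protection against every disturbance is too expensive. Their feasible domains can be non-convex even when the constraint is linear in the decision. Convexity is known for special structures (Lubin et al. (2016); van Ackooij and Malick (2019)).

A standard remedy is to optimize over a convex subset of the feasible domain. The benchmark is the approximation by conditional value-at-risk (CVaR) (Rockafellar and Uryasev (2000)). It is the tightest in the family studied by Nemirovski and Shapiro (2006a), and for suitable light-tailed models its optimal value is correct to first order as $\epsilon\to0$ (Blanchet et al. (2024); Deo and Murthy (2025)). Jiang and Xie (2022) and Chen and Jiang (2026) improve it on individual instances, by a bilevel scheme and by rescaling scenarios.

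Concentration of measure gives another route. Nemirovski and Shapiro (2006b) use it to reduce the number of scenarios. Soudjani and Majumdar (2018) use it to replace a CCP by an expected-constrained program (ECP), in which the constraint must hold on average with a margin. They only need the constraint to be Lipschitz in the uncertainty.

Their construction also says something about the CCP itself. Expectation is linear, and concentration keeps every quantile of a Lipschitz function near its mean. Hence quantiles are convex on Lipschitz functions up to an additive error. We ask for the size of this error. It equals the least slack that a safe convex approximation must give away in the worst case. The failure of convexity of quantiles has been quantified under arbitrary dependence (Wang et al. (2015)), but we have not found the question asked for Lipschitz functions of a concentrated random vector.

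We bound the error using only an isoperimetric form of concentration, and we show that our constant is optimal. Consider standard Gaussian uncertainty in dimension at least two and 1-Lipschitz constraints, and let $z\sim\sqrt{2\ln(1/\epsilon)}$ be the normal quantile. As $\epsilon\to0$, the slack multiplied by $z$ has the following limits:

- $1$ for CVaR;
- $\ln2$ for the best approximation that respects the increasing convex order;
- $\kappa\approx0.4092$ for the best of all convex approximations;
- $1/e$ for the best convex approximation of constraints that are convex in the uncertainty.

An explicit modification of the ECP attains the second and fourth values. The third is attained by a convex hull, for which we have no efficient algorithm.

Section 2 defines the slack and introduces a running example. Section 3 analyzes the modified ECP. Section 4 proves the main bound and its sharpness, and characterizes the product measures with bounded slack. Section 5 compares the approximations in the setting of linear quadratic Gaussian (LQG) control.

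## 2. PRELIMINARIES: CCP AND SLACK

Let $\delta$ have law $\mathbb P$ on $\mathbb R^p$, and fix $\epsilon\in(0,1/2)$. We consider

$$
\mathrm{CCP}:\begin{cases}\min\limits_{x\in\mathcal X}J(x)\\ \text{s.t. }\ \mathbb P(g(x,\delta)\le0)\ge1-\epsilon,\end{cases}\tag{1}
$$

where every function $g(x,\cdot)$ belongs to a class $\mathcal C$. This is either the class $\mathcal L$ of 1-Lipschitz functions for the Euclidean norm, or its subclass $\mathcal L_c$ of convex functions. For Lipschitz constant $\rho$, all slacks below are multiplied by $\rho$.

The quantile, or value-at-risk, of $f$ is
$$Q(f):=\min\{t:\mathbb P(f>t)\le\epsilon\}.$$
The constraint in (1) reads $Q(g(x,\cdot))\le0$.

**Definition 1.** A *rule* is a convex set $\mathcal K\subset\mathcal C$ such that $f'\in\mathcal C$ and $f'\le f\in\mathcal K$ imply $f'\in\mathcal K$. It is *safe* if $Q\le0$ on $\mathcal K$. It has *slack* $t\ge0$ if it contains every $f\in\mathcal C$ with $Q(f)\le-t$.

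A rule replaces the constraint in (1) by $g(x,\cdot)\in\mathcal K$. Put
$$\mathcal X(t):=\{x\in\mathcal X:\mathbb P(g(x,\delta)\le-t)\ge1-\epsilon\}.$$
A safe rule with slack $t$ gives a feasible domain between $\mathcal X(t)$ and $\mathcal X(0)$, whether or not $g$ is convex in $x$. The ECP corresponds to the rule $\mathbb Ef+m\le0$ with a margin $m$.

We measure non-convexity by

$$
\sup\Big\{Q\Big(\sum_i\lambda_if_i\Big):\ f_i\in\mathcal C,\ Q(f_i)\le0\Big\},\tag{2}
$$

where the supremum runs over finite convex combinations. We denote it by $\Delta(\mathbb P,\epsilon)$ for $\mathcal C=\mathcal L$ and by $\Delta_c(\mathbb P,\epsilon)$ for $\mathcal C=\mathcal L_c$. Subtracting constants shows that it is also the supremum of $Q(\sum\lambda_if_i)-\sum\lambda_iQ(f_i)$.

The next proposition is the familiar link between approximate convexity and closeness to a convex object (cf. Hyers and Ulam (1952)).

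**Proposition 2.** For $t\ge0$ the following are equivalent.

1. The supremum (2) is at most $t$.
2. There is a safe rule with slack $t$.
3. Whenever $\mathcal X$ is a compact convex set of any finite dimension, $g(\cdot,\delta)$ is convex and $g(x,\cdot)\in\mathcal C$, some convex set lies between $\mathcal X(t)$ and $\mathcal X(0)$.

*Proof.* Given 1, let $\mathcal K$ consist of the members of $\mathcal C$ that lie below a convex combination of members with $Q\le-t$. This is a safe rule with slack $t$. Given 2, the set $\{x:g(x,\cdot)\in\mathcal K\}$ is convex, which proves 3.

Given 3 and functions $f_i$ as in (2), let $\mathcal X$ be the simplex and put $g(x,\cdot)=\sum x_if_i-t$. The vertices belong to $\mathcal X(t)$, so the whole simplex belongs to $\mathcal X(0)$. This proves 1. ∎

Thus a lower bound on (2) applies even to convex approximations designed separately for each instance.

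**Example 3.** Let $\delta$ have the standard Gaussian law $\gamma_p$ with $p\ge3$. Let $Z$ be a standard normal variable with tail $\bar\Phi$. Define $z_s$ by $\bar\Phi(z_s)=s$, and write $z:=z_\epsilon$ throughout.

The functions $f_i=(\delta_i-z)_+$, $i=1,2,3$, satisfy $Q(f_i)=0$. Their average is at least one third of their maximum. Therefore

$$
\Delta(\gamma_p,\epsilon)\ge\Delta_c(\gamma_p,\epsilon)\ge\tfrac13\big(z_{1-(1-\epsilon)^{1/3}}-z\big)>0.\tag{3}
$$

## 3. FROM CCP TO A CLIPPED ECP

In this section $\mathbb P=\gamma_p$. Put $L(u):=\mathbb E(Z-u)_+$. As $u\to\infty$, uniformly for bounded $x$,

$$
\bar\Phi(u-x/u)\sim e^x\bar\Phi(u),\qquad L(u)\sim\bar\Phi(u)/u.\tag{4}
$$

By Gaussian isoperimetry (Borell (1975)), each $f\in\mathcal L$ has the law of $\psi_f(Z)$ for a nondecreasing 1-Lipschitz function $\psi_f$. By the inequality of Ehrhard (1983), $\psi_f$ is convex when $f$ is convex. Since $Q(f)=\psi_f(z)$,

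$$
Q(f)+\min\{u-z,0\}\le\psi_f(u)\le Q(f)+(u-z)_+.\tag{5}
$$

The upper bound is attained by $(\delta_1-z)_+$. Hence the smallest slack of the ECP is $m+L(z)$, and testing $f=\delta_1-m$ shows that safety requires $m\ge z$. In the same way, the CVaR rule $\mathbb E[\psi_f(Z)\mid Z>z]\le0$ has smallest slack $L(z)/\epsilon\sim1/z$.

We now clip the constraint function from below before taking its expectation:

$$
\begin{cases}\min\limits_{x\in\mathcal X}J(x)\\ \text{s.t. }\ \mathbb E\,(g(x,\delta)+w)_+\le L(z).\end{cases}\tag{6}
$$

Constraints of this form are the integrated chance constraints of Klein Haneveld (1986). Concentration tells us how to choose $w$. Define $\omega$, $z_c$ and $\omega_c$ by

$$
L(z-\omega)=2L(z),\qquad \mathbb E[Z\mid Z>z_c]=z,\qquad \omega_c:=\frac{L(z)}{\bar\Phi(z_c)}.
$$

The ratio $\bar\Phi(z_c)/\epsilon$ is the probability equivalent level of Li and Wang (2023) for the normal law. We have $z-z_c=L(z_c)/\bar\Phi(z_c)$, so (4) gives

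$$
\omega\sim\frac{\ln2}{z},\qquad \bar\Phi(z_c)\sim e\epsilon,\qquad\omega_c\sim\frac1{ez}\qquad(\epsilon\to0).\tag{7}
$$

We call a rule *risk-averse* if it respects the increasing convex order. This means that it contains $f'\in\mathcal C$ whenever it contains some $f$ with $\mathbb E(f'-a)_+\le\mathbb E(f-a)_+$ for all $a$. Examples are bounds on CVaR at any level and bounds on $\mathbb E\chi(f)$ with $\chi$ convex and nondecreasing.

**Theorem 4.** Let $\mathbb P=\gamma_p$ and $\epsilon\in(0,1/2)$.

1. On $\mathcal L$, the rule in (6) with $w=\omega$ is safe and has slack $\omega$.
2. No safe risk-averse rule on $\mathcal L$ has smaller slack.
3. On $\mathcal L_c$, the rule in (6) with $w=\omega_c$ is safe and has slack $\omega_c$.

*Proof.* If $Q(f)\le-w$, then (5) gives $\mathbb E(f+w)_+\le L(z)$. So the rule has slack $w$. If $Q(f)=t>0$, the lower bound in (5) gives
$$\mathbb E(f+\omega)_+\ge L(z-\omega-t)-L(z)>L(z).$$
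This proves 1.

For 2, a rule with slack $t<\omega$ contains $f=(\delta_1-z)_+-t$. Put $f'=\min\{\delta_1-z,0\}+\omega-t$. For $a=s-t$ with $s\ge0$,
$$\mathbb E(f'-a)_+=\big(L(z-\omega+s)-L(z)\big)_+\le L(z+s)=\mathbb E(f-a)_+.$$
The inequality holds because $L(z-\omega+s)-L(z+s)$ equals $L(z)$ at $s=0$ and decreases in $s$.

The comparison extends to $a<-t$. As $a$ decreases there, $\mathbb E(f-a)_+$ grows at rate one and $\mathbb E(f'-a)_+$ grows at rate at most one. A risk-averse rule therefore contains $f'$. But $Q(f')=\omega-t>0$, so the rule is not safe.

For 3, Jensen's inequality for the convex function $\psi_f$ gives
$$\mathbb E(f+\omega_c)_+\ge\bar\Phi(z_c)\,\mathbb E[\psi_f(Z)+\omega_c\mid Z>z_c]\ge\bar\Phi(z_c)Q(f)+L(z).$$
Hence every accepted $f$ has $Q(f)\le0$. ∎

**Remark 5.** Slack is a worst-case guarantee, and (6) need not contain the CVaR domain on a given instance. On $\mathcal L_c$, the last display shows more: CVaR at the larger tolerance $\bar\Phi(z_c)$ is safe, and it contains both domains.

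**Example 6.** Take $\epsilon=0.05$ in Example 3. The lower bound (3) is about $0.159$, while $\omega_c\approx0.166$. On $\mathcal L_c$, the slack of (6) is thus within 5% of the least slack of any convex approximation.

## 4. CONCENTRATION OF MEASURE AND THE LEAST SLACK

On $\mathcal L$, a rule can use the geometry of $f$ as well as its distribution. We now show that this allows a constant below $\ln2$. Write $S^r$ for the set of points at distance at most $r$ from $S$.

**Assumption 7.** There are $b\in(0,1)$ and $h>0$ such that, for all closed $S\subset\mathbb R^p$ and all $r>0$,
$$\mathbb P(S^r)\ge\min\{b,\ e^{hr}\,\mathbb P(S)\}.$$

A Cheeger inequality with constant $h$ gives this assumption with $b=1/2$. The Gaussian isoperimetric inequality $\mathbb P(S^r)\ge\bar\Phi(z_{\mathbb P(S)}-r)$ gives it for every $b<1/2$ with $h=z_b$, because $-(\ln\bar\Phi)'(u)\ge u$. That inequality holds for all measures with a log-concave density with respect to $\gamma_p$ (Bakry and Ledoux (1996)).

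To define our constant, start from $v_0=v\ge1$ and put $v_{k+1}=v_k^2+1$. Let

$$
\Gamma(v):=\lim_{n\to\infty}\frac{\ln v_n}{2^n}=\ln v+\sum_{k\ge0}\frac{\ln(1+v_k^{-2})}{2^{k+1}},\qquad \kappa:=\max_{v\ge1}\frac{\Gamma(v)}v.\tag{8}
$$

The function $\Gamma$ is classical. It measures the doubly exponential growth of the sequence (Aho and Sloane (1973)), and it is the Green function of the filled Julia set of $v^2+1$. It satisfies

$$
\Gamma(v^2+1)=2\Gamma(v),\qquad \ln v<\Gamma(v)\le\ln v+\ln(1+v^{-2}).\tag{9}
$$

Thus the maximum in (8) is attained and exceeds $1/e$. Since $\Gamma(2)/2=\Gamma(1)$, we can fix a maximizer $v_*>1$. Also $2\Gamma(v)\le\ln(v^2+1)+\ln(5/4)\le v+\ln(5/4)$, so $\kappa<\ln2$. Numerically, $v_*\approx1.68$ and $\kappa\approx0.4092$. No proof below uses these numerical values.

**Theorem 8.** Under Assumption 7, if $\epsilon<b$ then
$$\Delta(\mathbb P,\epsilon)\le\frac{\kappa+\epsilon/b}{h}.$$

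**Theorem 9.** For every $p\ge2$, as $\epsilon\to0$,
$$\Delta(\gamma_p,\epsilon)\sim\frac\kappa z,\qquad\Delta_c(\gamma_p,\epsilon)\sim\frac1{ez}.$$
In particular, $\kappa$ cannot be replaced by a smaller constant in Theorem 8.

We first solve a problem on the half-line. We then show that Assumption 7 decomposes the relevant part of $\mathbb P$ into copies of that problem.

### 4.1 An inequality on the half-line

Write $|A|$ for the Lebesgue measure of $A\subset(0,\infty)$. Let $\mathcal G$ be the class of functions $G:(0,\infty)\to[0,\infty)$ with
$$|G(s)-G(s')|\le|\ln(s/s')|,\qquad|\{G>0\}|<\infty.$$
For $0\le\alpha<\beta<\infty$, define the *tent*
$$T_{\alpha,\beta}(s):=\big(\min\{\ln(s/\alpha),\ln(\beta/s)\}\big)_+,$$
with $\ln(s/0)=\infty$. On each component $(\alpha,\beta)$ of $\{G>0\}$ we have $G\le T_{\alpha,\beta}$.

**Lemma 10.** There is a probability measure $\nu$ on $(0,1]$ such that $\int G\,d\nu\le\kappa|\{G>0\}|$ for all $G\in\mathcal G$.

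*Proof. Step 1: the derivative of $\Gamma$.* The chain rule gives
$$v\,\frac{d}{dv}\,2^{-n}\ln v_n=\prod_{k<n}(1+v_k^{-2})^{-1}.$$
These products converge uniformly on $[1,\infty)$. Their limit $\theta(v)=v\Gamma'(v)$ is increasing, and

$$
1\le1/\theta(v)\le1+2/v^2.\tag{10}
$$

The upper bound follows by induction on the number of factors, since $v_1\ge2$ implies
$$(1+v^{-2})(1+2v_1^{-2})=1+v^{-2}+2v^{-2}v_1^{-1}\le1+2v^{-2}.$$

*Step 2: the measure.* Put $H(u)=0$ for $u<0$, and
$$H(u):=\max_{v\ge1}\{\Gamma(v)-\kappa ve^{-u}\}\qquad(u\ge0).$$
The expression in braces is at most $\kappa v(1-e^{-u})$, with equality at $v_*$. Hence $H(0)=0$, $H\ge0$, and

$$
H(u)\ge\Gamma(v)-\kappa ve^{-u}\qquad\text{for all }u\in\mathbb R,\ v\ge1.\tag{11}
$$

For $u>0$ choose a maximizer $v(u)$. The same bound shows that $v(u)\ge v_*>1$, so the first-order condition gives $\theta(v(u))=\kappa v(u)e^{-u}$. Adding the optimality inequalities at two points $u<u'$ gives
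$$(v(u')-v(u))(e^{-u}-e^{-u'})\ge0.$$
Thus $v(\cdot)$ is nondecreasing, and $H$ is locally Lipschitz. Wherever $H$ is differentiable on $(0,\infty)$, (11) gives
$$H'(u)=\kappa v(u)e^{-u}=\theta(v(u)).$$
This is positive and nondecreasing, so $H$ is convex on $\mathbb R$.

Since $H(u)\ge\kappa v_*(1-e^{-u})$, convexity gives $H'\ge\kappa$ on $(0,\infty)$. Therefore $v(u)\ge e^u$ almost everywhere. By (10), for almost every $u>0$,

$$
0\le1-H'(u)\le\frac{2H'(u)}{v(u)^2}=\frac{2\kappa e^{-u}}{v(u)}\le2\kappa e^{-2u}.\tag{12}
$$

The right derivative of $H$ is therefore the distribution function of a probability measure on $[0,\infty)$. Let $\nu$ be its image under $u\mapsto e^{-u}$.

*Step 3: the inequality.* It suffices to treat tents, and by monotone convergence we may assume $\alpha>0$. Put $u_1=-\ln\beta$, $u_2=-\ln\alpha$ and $u_0=(u_1+u_2)/2$. Since
$$T_{\alpha,\beta}(e^{-u})=(u_1-u)_+-2(u_0-u)_++(u_2-u)_+,$$
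we must show that
$$D:=H(u_1)-2H(u_0)+H(u_2)\le\kappa(\beta-\alpha).$$

If $u_2\le0$, then $D=0$. If $u_1\ge0$, then $\beta\le1$ and (12) gives
$$D\le\int_{u_1}^{u_0}(1-H'(u))\,du\le\kappa(\beta^2-\alpha\beta)\le\kappa(\beta-\alpha).$$

In the remaining case $H(u_1)=0$ and $H(u_2)=\Gamma(v)-\kappa v\alpha$, where $v=v(u_2)$. If $v\le2$, then $H\ge0$ and (11) give
$$D\le H(u_2)-H(u_0)\le2\kappa(\sqrt{\alpha\beta}-\alpha)\le\kappa(\beta-\alpha).$$
If $v>2$, write $v=w^2+1$ with $w>1$. Apply (11) at $(u_0,w)$. The terms in $\Gamma$ cancel by (9), and
$$D\le2\kappa w\sqrt{\alpha\beta}-\kappa(w^2+1)\alpha=\kappa(\beta-\alpha)-\kappa(w\sqrt\alpha-\sqrt\beta)^2.\qquad∎$$

**Proposition 11.** For finitely many $G_i\in\mathcal G$, weights $\lambda_i\ge0$ and $t>0$,

$$
t\,\Big|\Big\{\sum_i\lambda_iG_i>t\Big\}\Big|\le\kappa\sum_i\lambda_i|\{G_i>0\}|.\tag{13}
$$

*Proof.* It suffices to bound $t|A|$ for a compact subset $A$ of the set on the left with $|A|>0$. Dilations preserve $\mathcal G$, so we may assume $|A|=1$. Put $\phi(s)=|A\cap(0,s]|$. For $\sigma\in(0,1]$, the point $\pi(\sigma):=\min\{s:\phi(s)=\sigma\}$ belongs to $A$.

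Fix a tent $T=T_{\alpha,\beta}$. Put $s_0=\sqrt{\alpha\beta}$ and $d=s_0-\phi(s_0)\ge0$. Since $\phi$ is nondecreasing and 1-Lipschitz, $\phi(s)+d$ lies between $s_0$ and $s$. The tent is nondecreasing before $s_0$ and nonincreasing after it. Hence
$$T(\pi(\sigma))\le T(\sigma+d).$$
The function $T(\cdot+d)$ belongs to $\mathcal G$ and is positive on a set of measure at most $\beta-\alpha$. Lemma 10 gives $\int T\circ\pi\,d\nu\le\kappa(\beta-\alpha)$.

Summing over components yields $\int G_i\circ\pi\,d\nu\le\kappa|\{G_i>0\}|$. Since $\sum\lambda_iG_i\circ\pi>t$, the claim follows. ∎

### 4.2 From concentration to paths

We use the following form of (Strassen, 1965, Thm. 11). Let $\mu,\mu'$ be Borel probability measures on Polish spaces, and let $W$ be a closed relation between these spaces. If $\mu(S)\le\mu'(W(S))$ for every closed $S$, then some coupling of $\mu$ and $\mu'$ is supported on $W$. Here $W(S)$ is the set of points related to a point of $S$.

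The next lemma plays the role of the localization method of Lovász and Simonovits (1993), but it needs no log-concavity. Turning expansion into a flow is a known device for graphs (Benjamini and Schramm (1997)).

**Lemma 12.** Let Assumption 7 hold, and let $r>0$ and $q=e^{-hr}$. Suppose that $f\in\mathcal L$ and that $U=\{f>\tau\}$ satisfies $0<\mathbb P(U)\le qb$. Then there is a random sequence $X_0,X_1,\ldots$ with $f(X_0)\le\tau+r$ and $\|X_{n+1}-X_n\|\le r$ almost surely, such that

$$
\mathbb P(\,\cdot\mid U)=\sum_{n\ge0}(1-q)q^n\,\mathrm{Law}(X_n).\tag{14}
$$

*Proof.* Let $\mu=\mathbb P(\cdot\mid U)$. Add an isolated point $\partial$ to $\mathbb R^p$, and let $\mu'$ be $q\mu$ plus a mass $1-q$ at $\partial$. Relate $y$ to every $y'$ with $\|y-y'\|\le r$. Relate it also to $\partial$ if $f(y)\le\tau+r$. This relation $W$ is closed.

Let $S$ be closed. If $S$ contains a point where $f\le\tau+r$, then
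$$\mu'(W(S))\ge q\mu(S)+1-q\ge\mu(S).$$
Otherwise $W(S)=S^r\subset U$, and Assumption 7 gives
$$\mu'(W(S))=\frac{q\,\mathbb P(S^r)}{\mathbb P(U)}\ge\frac{\min\{qb,\mathbb P(S)\}}{\mathbb P(U)}=\mu(S).$$

So there is a coupling $(Y,Y')$ of $\mu$ and $\mu'$ supported on $W$. Let $\mu_0$ be the law of $Y$ given $Y'=\partial$, and let $R(y',\cdot)$ be its law given $Y'=y'$. After modification on a null set, the kernel $R$ always moves by at most $r$. We have
$$\mu=(1-q)\mu_0+q\,\mu R.$$
Iterating this identity gives (14) for the Markov chain with initial law $\mu_0$ and kernel $R$. ∎

*Proof of Theorem 8.* Take $f_i$ and $\lambda_i$ as in (2). Passing to positive parts, we may assume $f_i\ge0$ and $\mathbb P(f_i>0)\le\epsilon$. Put $f=\sum\lambda_if_i$.

For $0<r<s$, the $r$-enlargement of $\{f_i\ge s\}$ lies in $\{f_i>0\}$. Since $\epsilon<b$, Assumption 7 gives $\mathbb P(f_i\ge s)\le\epsilon e^{-hs}$. Hence $\mathbb Ef\le\epsilon/h$.

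Now fix $r>0$ and set
$$q=e^{-hr},\qquad\tau=\frac{\epsilon}{hqb},\qquad t=\tau+3r+\frac\kappa h.$$
We claim that $\mathbb P(f>t)\le\epsilon$. By Markov's inequality, $U=\{f>\tau\}$ has probability at most $qb$. The claim is trivial if $\mathbb P(U)=0$. Otherwise fix a realization of the sequence in Lemma 12.

Let $I_n=(q^{n+1},q^n]$. Define a continuous function $\ell_i$ that equals $f_i(X_n)$ at $q^n$, is affine in $\ln s$ on each $I_n$, and is constant on $[1,\infty)$. Each $I_n$ has logarithmic length $hr$, and $\ell_i$ changes by at most $r$ on it. Therefore
$$G_i:=h\,\big(\ell_i-f_i(X_0)-r\big)_+$$
belongs to $\mathcal G$ and vanishes on $[1,\infty)$. For $s\in I_n$ we have two implications:
$$G_i(s)>0\ \Longrightarrow\ f_i(X_n)>0,$$
$$f(X_n)>t\ \Longrightarrow\ \sum_i\lambda_iG_i(s)\ge h\big(f(X_n)-f(X_0)-2r\big)>\kappa.$$
Applying (13) at level $\kappa$, we obtain
$$\sum_n|I_n|\,\mathbf 1\{f(X_n)>t\}\le\sum_i\lambda_i\sum_n|I_n|\,\mathbf 1\{f_i(X_n)>0\}.$$
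Here $|I_n|=(1-q)q^n$. Taking expectations and using (14) gives
$$\mathbb P(f>t\mid U)\le\sum_i\lambda_i\mathbb P(f_i>0\mid U).$$
Since $\{f>t\}\subset U$, the claim follows. Thus $Q(f)\le t$, and letting $r\to0$ proves the theorem. ∎

### 4.3 Gaussian measure

The sequence in (8) also produces the extremal family for (13). Each tent in this family has its peak at an endpoint of the previous one, and half its weight.

**Lemma 13.** There are tents $T_k$ and weights $w_k>0$, $k\ge0$, such that
$$\sum_kw_k\le1,\qquad\sum_kw_k|\{T_k>0\}|=1,\qquad\sum_kw_kT_k=\kappa\ \text{ on }(0,1].$$

*Proof.* Start the sequence $v_k$ at $v_*$. Put
$$y_0=v_*,\qquad y_{k+1}=y_k(1+v_k^{-2}),\qquad s_k=y_k/v_k.$$
Then $s_0=1$, and $1\le y_k\le3v_*$ by (10). Since $s_{k+1}=y_k/v_k^2$, we have
$$y_{k+1}=y_k+s_{k+1},\qquad s_{k+1}y_k=s_k^2.$$

Take $T_k=T_{s_{k+1},y_k}$ and $w_k=2^{-k-1}/v_*$. The weights sum to $1/v_*$, and
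$$\sum_k2^{-k-1}(y_k-s_{k+1})=\sum_k\big(2^{-k}y_k-2^{-k-1}y_{k+1}\big)=v_*.$$
This proves the first two claims.

For the third, put $c_k=-\ln s_k$. For $u\ge0$,
$$T_k(e^{-u})=u+\max\{u,c_{k+1}\}-2\max\{u,c_k\}.$$
The sum telescopes:
$$\sum_{k<n}2^{-k-1}T_k(e^{-u})=2^{-n}\big(\max\{u,c_n\}-u\big).$$
Since $c_n=\ln v_n-\ln y_n$, the limit is $\Gamma(v_*)=\kappa v_*$. ∎

*Proof of Theorem 9.* For small $\epsilon$, apply Theorem 8 with $b=\epsilon z^2$ and $h=z_b\sim z$. This gives the upper bound on $\Delta$. The upper bound on $\Delta_c$ follows from Theorem 4, Proposition 2 and (7).

For the lower bounds, suppose that a family of tents and positive weights satisfies
$$\sum w_k\le1,\qquad\sum w_k|\{T_k>0\}|\le1,\qquad\sum w_kT_k\ge a\ \text{ on }(0,1].$$
Lemma 13 gives such a family with $a=\kappa$. The single tent $T_{0,e}$ with weight $1/e$ gives one with $a=1/e$.

Fix $\eta\in(0,1/4)$. By compactness, a finite partial sum exceeds $a-\eta$ on $[\eta,1]$. Replace each of its weights by a rational number between $(1-3\eta)w_k$ and $(1-2\eta)w_k$. Repeating tents and adding zero functions, we obtain $G_1,\ldots,G_M$ with
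$$\frac1M\sum_l|\{G_l>0\}|\le1-2\eta,\qquad\frac1M\sum_lG_l>a_\eta:=(1-3\eta)(a-\eta)\ \text{ on }[\eta,1].$$

Since $p\ge2$, we can choose distinct unit vectors $\xi_1,\ldots,\xi_M$. Keep these fixed as $\epsilon\to0$. Define $c$ and $S_j$ by
$$\bar\Phi(c)=\frac{(1+2\eta)\epsilon}{M},\qquad S_j=\exp\big(-c(\xi_j^T\delta-c)\big).$$
Then $c\sim z$. By (4), $\mathbb P(S_j<s)=(s+o(1))\bar\Phi(c)$ for each fixed $s>0$. For $j\ne l$, the event $\{S_j\le1,\ S_l\le1\}$ implies $(\xi_j+\xi_l)^T\delta\ge2c$. It has probability $o(\epsilon)$ because $\|\xi_j+\xi_l\|<2$.

With indices taken modulo $M$, define
$$f_i(\delta):=\frac1c\max_jG_{i+j}(S_j),\qquad i=1,\ldots,M.$$
These functions are 1-Lipschitz. For the tent $T_{0,e}$ they are also convex, since $T_{0,e}(S_j)/c=(\xi_j^T\delta-c+1/c)_+$. A union bound gives
$$\mathbb P(f_i>0)\le(1-4\eta^2+o(1))\epsilon.$$

For each $j$, the average $f$ of the $f_i$ is at least $\sum_lG_l(S_j)/(cM)$. Therefore
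$$\mathbb P(f>a_\eta/c)\ge\mathbb P\Big(\bigcup_j\{\eta\le S_j\le1\}\Big)=\big((1-\eta)(1+2\eta)+o(1)\big)\epsilon.$$
For small $\epsilon$ we conclude that $Q(f_i)\le0$ for all $i$, while $Q(f)>a_\eta/c$. Letting $\epsilon\to0$ and then $\eta\to0$ proves both lower bounds. ∎

### 4.4 Product measures

The dimension of the uncertainty often grows with a time horizon. In that setting concentration is also necessary for a convex approximation with bounded slack.

Let $\mathbb P$ have a density. It satisfies a Poincaré inequality with constant $C$ if $\mathsf{Var}(f)\le C\,\mathbb E\|\nabla f\|^2$ for all Lipschitz $f$. We use a theorem of Gozlan et al. (2015), which gives such an inequality under the following condition. There are $r>0$ and $a_0<1/2$ such that $\mathbb P^m(A^r)\ge1-a_0$ for all $m$ and all Borel sets $A$ with $\mathbb P^m(A)\ge1/2$.

**Theorem 14.** Let $\mathbb P$ have a density, and fix $\epsilon\in(0,1/2)$. Then $\sup_m\Delta(\mathbb P^m,\epsilon)$ is finite if and only if $\mathbb P$ satisfies a Poincaré inequality. If that inequality has constant $C$, the supremum is at most $\sqrt{C/(1-\epsilon)}$.

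*Proof.* The Poincaré inequality passes to $\mathbb P^m$ with the same constant. Let $F\ge0$ be 1-Lipschitz with $\mathbb P^m(F>0)\le\epsilon$. Its gradient vanishes almost everywhere on $\{F=0\}$, so $\mathsf{Var}(F)\le C\epsilon$. By Cauchy–Schwarz, $(\mathbb EF)^2\le\epsilon\,\mathbb EF^2$. Together these give
$$\mathbb EF\le\epsilon\sqrt{C/(1-\epsilon)}.$$
Markov's inequality for $\sum\lambda_i(f_i)_+$ now yields the stated bound.

Conversely, suppose that the supremum is at most $D>0$. Choose $k$ with $2^{-k}\le\epsilon<2^{1-k}$. Let $\mathbb P^m(A)\ge1/2$, and put $a=1-\mathbb P^m(A^{6D})$. On $6k$ independent blocks $Y_{il}$ with law $\mathbb P^m$, define
$$f_i=\min_{l\le k}\operatorname{dist}(Y_{il},A),\qquad i=1,\ldots,6.$$
Each $f_i$ is 1-Lipschitz and is positive with probability at most $2^{-k}\le\epsilon$. Their average exceeds $D$ whenever one of them exceeds $6D$. Hence $1-(1-a^k)^6\le\epsilon$, and
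$$a^k\le-\tfrac16\ln(1-\epsilon)\le\epsilon/4<2^{-k-1}.$$
The cited theorem applies with $r=6D$ and $a_0=2^{-1-1/k}$. ∎

For example, the two-sided exponential law has $C=4$ (Bobkov and Ledoux (1997)). Its products have least slack at most $2/\sqrt{1-\epsilon}$ in every dimension. Testing one coordinate shows that a safe ECP needs a margin of at least $\ln(1/(2\epsilon))$.

## 5. CASE STUDY: LQG PROBLEM

Hokayem et al. (2013) and Soudjani and Majumdar (2018) require the stacked state of a linear system to stay in a Euclidean ball of radius $r$ with probability at least $1-\epsilon$. Let $\delta$ be the stacked standard Gaussian noise. Under a causal affine policy $u+K\delta$, the constraint function is
$$g(u,K,\delta)=\|\bar Ax_0+\bar Bu+(\bar F+\bar BK)\delta\|-r,$$
where $\bar A,\bar B,\bar F$ are the stacked system matrices. Open-loop policies have $K=0$. The function $g$ is convex in $(u,K)$ and convex in $\delta$. Its Lipschitz constant in $\delta$ is at most the spectral norm $\|\bar F+\bar BK\|_2$.

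**Clipped program.** Apply Theorem 4 to $g/\rho$ with $\rho>0$. The constraints
$$\|\bar F+\bar BK\|_2\le\rho,\qquad\mathbb E\,(g(u,K,\delta)+\rho\omega_c)_+\le\rho L(z)$$
are jointly convex in $(u,K,\rho)$ and imply the chance constraint. They accept every policy that satisfies the norm bound and meets the chance constraint for the smaller radius $r-\rho\omega_c$.

**Scenario form.** With samples $\delta^1,\ldots,\delta^N$, the expectation constraint becomes
$$g(u,K,\delta^i)\le t_i,\qquad t_i\ge-\rho\omega_c,\qquad\frac1N\sum_{i=1}^Nt_i+\rho\,(\omega_c-L(z))\le0.$$
This is the averaged scenario program of Soudjani and Majumdar (2018), with a lower bound on the auxiliary variables and a smaller margin. Our guarantees concern the exact expectation. The clipped expectation depends on rare events, and we do not bound the number of samples needed to estimate it.

**Comparison.** The table evaluates the formulas of Sections 2 and 3, rounded and in units of $\rho$. The ECP uses the margin $\sqrt{2\ln(1/\epsilon)}$ of Soudjani and Majumdar (2018).

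| Slack | $\epsilon=0.05$ | $\epsilon=10^{-3}$ | $\epsilon=10^{-6}$ |
|---|---|---|---|
| ECP | 2.469 | 3.717 | 5.257 |
| CVaR | 0.418 | 0.277 | 0.195 |
| Clipped ECP on $\mathcal L$ | 0.305 | 0.197 | 0.137 |
| Clipped ECP on $\mathcal L_c$ | 0.166 | 0.106 | 0.073 |
| Lower bound (3) | 0.159 | 0.104 | 0.072 |

The first four rows bound the loss of radius in the LQG problem. The last row applies to the whole class $\mathcal L_c$ with $p\ge3$, so a method designed only for Euclidean balls may do better.

## 6. CONCLUSION

Concentration of measure limits the non-convexity of every chance constraint that is Lipschitz in the uncertainty and convex in the decision. Under an isoperimetric assumption we bounded this non-convexity with the optimal constant $\kappa$. For standard Gaussian uncertainty in dimension at least two, we found its exact asymptotics as $\epsilon\to0$. In that regime the worst-case slack of CVaR exceeds the optimum by a factor $1/\kappa\approx2.44$. For constraints convex in the uncertainty the factor is $e$, and a clipped expectation removes it. For general Lipschitz constraints, any rule that improves on the constant $\ln2$ must give up the increasing convex order. We leave open whether an efficiently computable rule can reach $\kappa$.
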